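\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{Attainable transitivity of sparse monotone random graphs of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A large sparse random intersection graph with thinned communities, mean degree $\lambda$, and degree variance $\sigma^2$ has transitivity at most $\tau_0=(\sigma^2-\lambda)/(\sigma^2-\lambda+\lambda^2)$. We determine how far this limit can be raised by any model whose links are increasing functions of independent bits, each present link being certified by a bounded number of bits. Assuming that all links have probability $O(n^{-1})$ and all 2-stars probability $O(n^{-2})$, we prove that the attainable densities of links, open 2-stars, and triangles form, up to closure, the convex hull of an explicit sequence of curves. In particular, the transitivity is at most $\big(1+\sqrt\lambda/(\sigma+\sqrt\lambda)\big)\tau_0$. For $\sigma^2>\lambda$ this bound is sharp if and only if $\sigma=\sqrt\lambda(1+\lambda/k)$ for a positive integer $k$. The largest possible gain over $\tau_0$ is asymptotic to $1/(2\sqrt\lambda)$ for large $\lambda$.
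\end{abstract}

\section{Introduction}

Many network models can produce transitivity only by making the degrees fluctuate. An example is the random intersection graph with thinned communities of Karjalainen, van Leeuwaarden, and Leskel\"a \cite{KLL}, in which two members of a community are linked through it with probability $q$. They estimate its parameters consistently by fitting the mean degree $\lambda$, the degree variance $\sigma^2$, and the transitivity $\tau$. They also observe that a fit requires $\sigma^2\ge\lambda$ and
\begin{equation}\label{eq:tau0}
 \tau\ \le\ \tau_0:=\frac{\sigma^2-\lambda}{\sigma^2-\lambda+\lambda^2}.
\end{equation}
Their estimator $\hat q$ is the empirical version of $\tau/\tau_0$, and for one of their data sets it returns the inadmissible value $2.36$. We ask how much of the restriction \eqref{eq:tau0} can be removed by designing a better model of the same kind.

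Several richer models are available. One may superpose arbitrary small graphs \cite{BJR}, give the communities different strengths \cite{BL}, or close the 2-stars of a backbone graph into triangles \cite{CBT}. Sharp bounds on clustering in terms of degree statistics are known within the family of hidden-variable graphs \cite{BLS}. Here we do not fix a family, but keep two features of the Bernoulli model of \cite{KLL}. It is \emph{monotone}: its links are increasing functions of independent bits. It also has \emph{bounded width}: a link is present as soon as a suitable set of boundedly many bits is switched on.

Monotone models are the laws with finitely many underlying independents studied by Kahn \cite{Kahn}, who pointed out how little was known about them beyond Harris' inequality \cite{Harris}. The closest earlier result is Gladkov's strengthening of that inequality \cite{Gladkov}. Applied to the three pairs of a node triplet, it gives $\tau\le\frac32\tau_0$ (Proposition~\ref{prop:general}). This is the best general bound that we know how to extract from the literature. It leaves room for a gain $\tau-\tau_0=1/3$ at every mean degree, and no inequality for three increasing events can improve it.

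In this paper we find the attainable region exactly, up to closure, for monotone models of bounded width in which links have probability $O(n^{-1})$ and 2-stars $O(n^{-2})$ (Theorem~\ref{the:region}). It follows that such models satisfy
\[
 \tau\ \le\ \Big(1+\frac{\sqrt\lambda}{\sigma+\sqrt\lambda}\Big)\tau_0\ \le\ \tau_0+\frac1{2\sqrt\lambda}.
\]
The first bound is sharp along a sequence of curves. The extremal models give every node the same number of community memberships, and take as communities the components of a subcritical random graph. Hence \eqref{eq:tau0} can be beaten at every mean degree, but for large mean degrees the model of \cite{KLL} is nearly optimal in the whole class. For unbounded width we obtain only the factor $3/2$.

The main step of the proof is to count node triplets through a fourth node which acts as their median. The same diagram appears in the tree-graph inequality of Aizenman and Newman \cite{AN}, where it gives an upper bound. We need a lower bound, and must therefore show that the median is unique, although the model comes with no geometry. For this we describe each link by a minimal set of bits which makes it likely, an idea familiar from the work of Friedgut and Bourgain on sharp thresholds \cite{Friedgut}. A theorem of Bollob\'as on triangle densities \cite{Bollobas} then identifies the extremal cases.

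\vspace{.3cm}
\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$ and $uv=\{u,v\}$, and identify a graph with its set of links. Sums over $(u,v)$ and $(u,v,v')$ run over ordered tuples of distinct nodes. The indicator of a statement $A$ is $1(A)$.

\section{Model description}

Let $\xi_1,\dots,\xi_N$ be independent $\{0,1\}$-valued random variables with arbitrary means. For each pair $uv$ of nodes in $[n]$ let $\cW_{uv}$ be a family of subsets of $[N]$. A \emph{monotone model} is a random graph $G$ with adjacency matrix
\begin{equation}\label{eq:model}
 G_{uv}\ =\ \max_{W\in\cW_{uv}}\ \prod_{s\in W}\xi_s,
\end{equation}
where an empty maximum is zero. Its \emph{width} is the largest size of a set $W$ appearing here. Every increasing binary function of the bits has the form \eqref{eq:model}. We impose no symmetry, and no bound on $N$ or on the number of bits on which a link depends.

In the Bernoulli model of \cite{KLL}, a link is certified by two membership bits and one thinning bit, so the width is three. A superposition of a Poisson number of independent and identically distributed random graphs has width one, with one bit for each possible graph. The class of models of bounded width is closed under independent thinning of links, under unions of two independent models, and under adding a link across each 2-star independently with a given probability.

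\subsection{The port model}

The following construction will turn out to be extremal. Fix finitely many node types $s$, with proportions $\pi_s>0$ summing to one, integers $k_s\ge1$, and real numbers $\ell_s>0$. Assign types to the nodes deterministically, so that $(1+o(1))\pi_sn$ nodes have type $s$. A node of type $s$ owns $k_s$ \emph{ports}, each of weight $y_s=\ell_s/k_s$. Put
\[
 M_r=\sum_s\pi_sk_sy_s^r .
\]
Let $\Gamma$ be the random graph on the ports in which two ports of weights $y$ and $y'$ are joined with probability $yy'/(n(M_1+M_2))$, independently for all pairs. In the \emph{port model of range $w$}, two distinct nodes are linked if they own ports within distance $w$ in $\Gamma$. This is a monotone model of width at most $w$. With a single type it is exchangeable, meaning that its law is invariant under relabeling the nodes.

\section{Analysis of attainable model characteristics}

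\subsection{Sparse parameter regime}

We consider sequences of models in which $n\to\infty$.

\begin{assumption}[Sparse regime]\label{ass:sparse}
There is a constant $C$ such that, along the sequence and for all distinct nodes $u,v,v'$,
\[
 \E\, G_{uv}\le Cn^{-1},\qquad \E\, G_{uv}G_{uv'}\le Cn^{-2}.
\]
\end{assumption}

For exchangeable models this says only that the degree has a bounded second moment. Define the normalized densities of links, open 2-stars, and triangles by
\begin{gather*}
 \lambda_n=\frac1n\sum_{(u,v)}\E\, G_{uv},\qquad
 a_n=\frac1n\sum_{(u,v,v')}\E\, G_{uv}G_{uv'}(1-G_{vv'}),\\
 t_n=\frac1n\sum_{(u,v,v')}\E\, G_{uv}G_{uv'}G_{vv'}.
\end{gather*}
Suppose that they converge to $(\lambda,a,t)$. Then the variance of the degree of a uniformly chosen node and, if $a+t>0$, the model transitivity converge to
\begin{equation}\label{eq:characteristics}
 \sigma^2=\lambda+a+t-\lambda^2,\qquad \tau=\frac t{a+t}.
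\end{equation}
We use \eqref{eq:tau0} and \eqref{eq:characteristics} to regard $\sigma$, $\tau$, and $\tau_0$ as functions of $(\lambda,a,t)$. In these coordinates, the restriction \eqref{eq:tau0} reads $a\ge\lambda^2$.

Our benchmark is the following consequence of \cite{Gladkov}.

\begin{proposition}\label{prop:general}
For monotone models of arbitrary width satisfying Assumption~\ref{ass:sparse}, every limit $(\lambda,a,t)$ satisfies $3a+t\ge3\lambda^2$. If $\lambda>0$, this means that $\tau\le\frac32\tau_0$.
\end{proposition}

\subsection{Attainable subgraph densities}

Let $\cA$ be the set of all limits $(\lambda,a,t)$ of sequences of monotone models which have bounded width and satisfy Assumption~\ref{ass:sparse}. The bound on the width and the constant $C$ may depend on the sequence. Let $\cR$ be the closed convex hull of the points
\[
 z_k(\ell)=\Big(\ell,\ \Big(1-\frac1k\Big)\ell^2,\ \frac{3\ell^2}k+\frac{\ell^3}{k^2}\Big),
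 \qquad k=1,2,\dots,\quad \ell>0 .
\]

\begin{theorem}\label{the:region}
The closure of $\cA$ equals $\cR$.
\end{theorem}

The two inclusions come from the next two results.

\begin{proposition}\label{prop:port}
The port model of range $w$ satisfies Assumption~\ref{ass:sparse}, and its densities converge to a point $z^{(w)}$ as $n\to\infty$. Moreover, $z^{(w)}\to\sum_s\pi_sz_{k_s}(\ell_s)$ as $w\to\infty$.
\end{proposition}

For $\theta,\ell\ge0$, the infimum of $(3+2\theta)a+t$ over the points $z_k(\ell)$, $k\ge1$, equals
\[
 \phi_\theta(\ell)=\inf_{k\ge1}\Big\{(3+2\theta)\ell^2-\frac{2\theta\ell^2}k+\frac{\ell^3}{k^2}\Big\}.
\]

\begin{proposition}\label{prop:lower}
Let $\theta\ge0$, and suppose that $\phi_\theta(\ell)\ge\beta_0+\beta_1\ell$ for all $\ell\ge0$. Then every $(\lambda,a,t)\in\cA$ satisfies
$(3+2\theta)a+t\ge\beta_0+\beta_1\lambda$.
\end{proposition}

\subsection{Attainable transitivity}

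\begin{theorem}\label{the:transitivity}
Every point of $\cR$ with $\lambda>0$ satisfies $\sigma^2\ge\lambda$ and
\begin{equation}\label{eq:main}
 \tau\ \le\ \Big(1+\frac{\sqrt\lambda}{\sigma+\sqrt\lambda}\Big)\tau_0 .
\end{equation}
Given $\sigma^2>\lambda>0$, some point of $\cR$ with these characteristics attains equality if and only if $\sigma=\sqrt\lambda\,(1+\lambda/k)$ for an integer $k\ge1$. This point is $z_k(\lambda)$, and it is approached by exchangeable port models.
\end{theorem}

\begin{corollary}\label{cor:gain}
The supremum of $\tau-\tau_0$ over the points of $\cR$ with mean degree $\lambda>0$ is positive, is at most $1/(2\sqrt\lambda)$, and is asymptotic to $1/(2\sqrt\lambda)$ as $\lambda\to\infty$.
\end{corollary}

\begin{remark}
For $\tau=1$, inequality \eqref{eq:main} becomes $t\ge3\lambda^2+\lambda^3$, or equivalently $\sigma^2+(1+\lambda)^2\ge(1+\lambda)^3$. Thus the second moment of the size of a closed neighborhood is at least the cube of its mean, which is the reverse of the tree-graph bound for percolation clusters \cite{AN}. The term $\lambda^3$ cannot be seen from a single node triplet. Indeed, for independent bits of mean $\lambda/n$, the increasing functions $\max(\xi_1,\xi_2\xi_3)$, $\max(\xi_2,\xi_1\xi_3)$, and $\max(\xi_3,\xi_1\xi_2)$ have a joint law corresponding to $a=0$ and $t=3\lambda^2$.
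\end{remark}

\begin{remark}
A disjoint union of triangles has $\sigma=0$ and $\tau=1$. As a deterministic graph it is a monotone model, and after a uniformly random relabeling it satisfies Assumption~\ref{ass:sparse}. Hence neither monotonicity nor Assumption~\ref{ass:sparse} can be dropped. We do not know whether the bound on the width is needed. The port models with several types are not exchangeable, and we do not determine the full region for exchangeable models.
\end{remark}

\section{Consequences for parameter estimation}

Let $N_{K_2}$, $N_{S_2}$, and $N_{K_3}$ be the numbers of links, 2-stars, and triangles. For a fully observed graph, the estimator of the thinning parameter in \cite{KLL} is
\[
 \hat q=\frac{3nN_{K_3}}{nN_{S_2}-2N_{K_2}^2}.
\]
When the counts are replaced by their expectations and $\sigma^2>\lambda$, it converges to $q^*=t/(\sigma^2-\lambda)=\tau/\tau_0$. For each $\sigma^2>\lambda>0$, the Bernoulli model attains every value $q^*\in(0,1]$. By Theorem~\ref{the:transitivity}, all monotone models of bounded width in the sparse regime satisfy
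\begin{equation}\label{eq:q}
 q^*\le1+\frac{\sqrt\lambda}{\sigma+\sqrt\lambda}.
\end{equation}
At $z_k(\lambda)$ we have $q^*=(3k+\lambda)/(2k+\lambda)$. Letting $k\to\infty$ and using Proposition~\ref{prop:general}, we see that the supremum of $q^*$ over monotone models of arbitrary width in the sparse regime is exactly $3/2$.

For the Dolphin network, Table~1 of \cite{KLL} reports $\hat\lambda=5.1$, $\hat\sigma=3.0$, and $\hat q=2.36$, whereas the right side of \eqref{eq:q} is about $1.43$. For the other nine networks in that table the right side is below $1.16$. These numbers only indicate the size of the possible gain. Our results are asymptotic, and do not provide a test for the Dolphin network, which has 62 nodes.

\section{Technical proofs}

\subsection{Analysis of models of arbitrary width}

\begin{proof}[of Proposition~\ref{prop:general}]
Gladkov \cite[Theorem 2.1]{Gladkov} proved the following. If $\{0,1\}^N$ carries a product measure and is partitioned into sets $A,B,C_1,\dots,C_r$ such that each $A\cup C_i$ is increasing, then $\pr(A)\pr(B)\ge\sum_{i<j}\pr(C_i)\pr(C_j)$.

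Let $e_1,e_2,e_3$ be the pairs of a node triplet. Let $A$ be the event that at least two of them are links, $C_i$ the event that only $e_i$ is, and $B$ the event that none is. By Assumption~\ref{ass:sparse}, $\pr(C_i)=\E\, G_{e_i}-O(n^{-2})$, so that $\pr(A)\ge\sum_{i<j}\E\, G_{e_i}\,\E\, G_{e_j}-O(n^{-3})$. Summing over ordered triplets gives
\[
 3a_n+t_n\ \ge\ \frac3n\sum_u\Big(\sum_{v\ne u}\E\, G_{uv}\Big)^2-O(n^{-1})\ \ge\ 3\lambda_n^2-O(n^{-1}).
\]
By \eqref{eq:characteristics}, the limiting inequality is the same as $2t\le3(\sigma^2-\lambda)$. \qed
\end{proof}

\subsection{Analysis of the port model}

\begin{proof}[of Proposition~\ref{prop:port}]
Fix $w$. There are $O(n)$ ports, and each pair is joined with probability $O(n^{-1})$. A union bound over paths gives $\E\, G_{uv}=O(n^{-1})$. If $uv$ and $uv'$ are links, consider two paths in $\Gamma$ which certify this. The expected number of vertex-disjoint pairs of such paths is $O(n^{-2})$. If the paths meet, their union contains a tree with $j\le2w$ edges which includes a port of each of $u,v,v'$. The expected number of such trees is $O(n^{j-2}n^{-j})$. This verifies Assumption~\ref{ass:sparse}.

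Contract the ports of each node in $\Gamma$ to a point. In the resulting multigraph, the ball of radius $2w$ around a node $u$ is a tree with probability $1-O(n^{-1})$, and its size has bounded moments of all orders. Suppose that it is a tree. A path of $\Gamma$ inside the ball projects to a walk with distinct edges, hence to a path. Consequently, the neighbors of $u$ in $G$ correspond to the nonroot vertices of the depth-$w$ trees of $\Gamma$ rooted at the ports of $u$. Two neighbors are linked if and only if they belong to the same tree and are within distance $w$ in it.

By the Poisson approximation of the binomial distribution, these trees converge in law to the first $w$ generations of independent branching processes of the following form. Put $\rho=M_2/(M_1+M_2)<1$. An individual of weight $y$ has a Poisson number of children with mean $(1-\rho)y$, and each child independently gets the weight $y_s$ with probability $\pi_sk_sy_s/M_1$. The moment bounds give uniform integrability, so $(\lambda_n,a_n,t_n)$ converges to the corresponding vector $z^{(w)}$ of expectations for the branching processes.

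We compute these expectations without truncation. The weight of a child has mean $M_2/M_1$ and second moment $M_3/M_1$, so a child has $\rho$ children on average. An individual of weight $y$ therefore has $y$ descendants on average. Because its number of children is Poisson, the expected number of ordered pairs of descendants lying in the subtrees of different children is $y^2$. The last common ancestor of two distinct descendants of a root is the root, one of the two, or a third descendant. For a root of weight $y$, the expected number of ordered pairs of distinct descendants is thus
\[
 y^2+2y\,\frac{M_2}{M_1}+y\,\frac{M_3}{M_1}.
\]
Summing over the ports of a node and averaging over its type gives $3M_2+M_3$. These expectations are finite, so by dominated convergence, as $w\to\infty$,
\[
 z^{(w)}\to\Big(M_1,\ \sum_s\pi_sk_s(k_s-1)y_s^2,\ 3M_2+M_3\Big)=\sum_s\pi_sz_{k_s}(\ell_s).
\]
\qed
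\end{proof}

\subsection{Analysis of link cores}\label{sec:cores}

In Sections \ref{sec:cores}--\ref{sec:densities} we consider a monotone model of width at most $w$ which satisfies Assumption~\ref{ass:sparse}.

We first represent the bits by a Poisson process. Bits which equal one almost surely may be deleted from all sets $W$. Let $\cX=[N]\times[0,1]$, and let $\Lambda$ be the finite measure which equals $-\log\pr(\xi_s=0)$ times Lebesgue measure on $\{s\}\times[0,1]$. For a finite set $K\subset\cX$, let $G(K)$ be the graph \eqref{eq:model} with $\xi_s=1$ exactly when $K$ meets $\{s\}\times[0,1]$. If $\omega$ is a Poisson process of intensity $\Lambda$, then $G(\omega)$ has the law of $G$.

For a function $f\ge0$ of finite subsets of $\cX$, write
\[
 \int f(K)\,dK=f(\emptyset)+\sum_{r\ge1}\frac1{r!}\int f(\{x_1,\dots,x_r\})\,\Lambda(dx_1)\cdots\Lambda(dx_r),
\]
and let $\|\cK\|=\int1(K\in\cK)\,dK$ be the mass of a family $\cK$. The multivariate Mecke equation \cite[Chapter 4]{LP} states that for $f\ge0$,
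\begin{multline}\label{eq:mecke}
 \E\sum_{\substack{K_1,\dots,K_r\subset\omega\\ \text{pairwise disjoint}}}f(K_1,\dots,K_r,\omega)\\
 =\int\E f(K_1,\dots,K_r,\,\omega\cup K_1\cup\dots\cup K_r)\,dK_1\cdots dK_r .
\end{multline}
Two applications with $r=1$ give
\begin{equation}\label{eq:second}
 \E\Big(\sum_{K\subset\omega}f(K)\Big)^2=\int f(K)\sum_{J\subset K}\int f(J\cup I)\,dI\,dK .
\end{equation}

Fix thresholds $\varepsilon$ and $\eta$ such that
\begin{equation}\label{eq:thresholds}
 0<\varepsilon<1,\qquad 0<\eta\le2^{-w-1}\varepsilon^2,
\end{equation}
and assume that $n\ge C/\eta$. Below, $c$ denotes constants which depend only on $w$, $C$, and $\varepsilon$. They do not depend on $\eta$ or $n$.

For a node pair $e$, put $h_e(K)=\pr(e\in G(\omega\cup K))$. Call $K$ a \emph{core} of $e$ if
\[
 |K|\le w,\qquad h_e(K)\ge\varepsilon,\qquad h_e(J)\le\eta\ \text{ for all }J\subsetneq K .
\]
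Let $\cK_e$ be the family of cores of $e$. No core of $e$ contains another, and cores are nonempty because $h_e(\emptyset)\le C/n\le\eta$. The mass of the completions of a set $J$ to a core is
\[
 m_e(J)=\int1(J\cup I\in\cK_e)\,dI .
\]

\begin{lemma}\label{lem:spread}
We have $m_e(J)\le1$ for every finite $J$. If $J$ is a proper subset of a core of $e$, then $m_e(J)\le2^{w+1}\varepsilon^{-2}h_e(J)\le c\eta$. In particular, $\|\cK_e\|=m_e(\emptyset)\le c/n$.
\end{lemma}

\begin{proof}
If $J$ is a core, then $m_e(J)=1$. If $J$ is contained in no core, then $m_e(J)=0$. For proper subsets of cores we use downward induction on $|J|$. Write $m=m_e(J)<\infty$, and let $X$ be the number of sets $I\subset\omega$ with $J\cup I\in\cK_e$. By \eqref{eq:second} and the induction hypothesis,
\[
 \E X^2=\int1(J\cup I\in\cK_e)\sum_{I'\subset I}m_e(J\cup I')\,dI\le m(m+2^w).
\]
By \eqref{eq:mecke},
\[
 \E\big[X\,1(e\in G(\omega\cup J))\big]=\int1(J\cup I\in\cK_e)\,h_e(J\cup I)\,dI\ge\varepsilon m .
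\]
The Cauchy--Schwarz inequality gives $\varepsilon^2m^2\le h_e(J)\,m(m+2^w)$. Because $h_e(J)\le\eta\le\varepsilon^2/2$, we obtain $m\le2^{w+1}\varepsilon^{-2}h_e(J)$, which is at most one by \eqref{eq:thresholds}. \qed
\end{proof}

For a finite set $K$, let $N_e(K)$ be the number of cores of $e$ contained in $K$. Let $H(K)$ be the graph of the pairs $e$ with $N_e(K)>0$.

\begin{lemma}\label{lem:moments}
Let $\bar\omega$ be a Poisson process of intensity $3\Lambda$. For distinct nodes $u,u',v$,
\begin{gather}
 \E N_{uv}(\bar\omega)^2\le cn^{-1},\qquad \pr\big(uv,u'v\in H(\bar\omega)\big)\le cn^{-2},\label{eq:H}\\
 \|\cK_{uv}\cap\cK_{u'v}\|\le cn^{-2}.\label{eq:shared}
\end{gather}
\end{lemma}

\begin{proof}
Let $\cK\subset\cK_{uv}$, and let $X$ count the members of $\cK$ contained in $\omega$. By \eqref{eq:second} and Lemma~\ref{lem:spread},
\begin{equation}\label{eq:subfamily}
 \E X=\|\cK\|,\qquad \E X^2\le2^w\|\cK\|.
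\end{equation}
Tripling the intensity multiplies the right side of \eqref{eq:second} by at most $3^{2w}$. Taking $\cK=\cK_{uv}$ proves the first bound.

For the second, let $\omega$ be independent of $\bar\omega$. If $\bar\omega$ contains cores of both $uv$ and $u'v$, then by Harris' inequality both pairs are links of $G(\bar\omega\cup\omega)$ with conditional probability at least $\varepsilon^2$. At most $2w$ points then certify the two links. Retain each point of $\bar\omega\cup\omega$ independently with probability $1/4$. The result has intensity $\Lambda$, and the certifying points survive with probability at least $4^{-2w}$. Hence
\[
 \varepsilon^2\,4^{-2w}\,\pr\big(uv,u'v\in H(\bar\omega)\big)\le\E\, G_{uv}G_{u'v}\le Cn^{-2}.
\]

Finally, take $\cK=\cK_{uv}\cap\cK_{u'v}$. By \eqref{eq:subfamily} and Cauchy--Schwarz, $\pr(X>0)\ge2^{-w}\|\cK\|$. Since $X>0$ implies $uv,u'v\in H(\omega)$, and $H$ is increasing, \eqref{eq:shared} follows from \eqref{eq:H}. \qed
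\end{proof}

\subsection{Analysis of tripods}

Put $\cK_{uu}=\{\emptyset\}$, so that $N_{uu}=1$. A \emph{tripod} in $\omega$ consists of an ordered triplet $(v_1,v_2,v_3)$ of distinct nodes, called its leaves, a node $u$, called its center, and pairwise disjoint sets $K_1,K_2,K_3\subset\omega$ with $K_i\in\cK_{uv_i}$. The center may be one of the leaves. A tripod is \emph{bad} if at least one of the following holds, and \emph{good} otherwise.
\begin{description}
\item[(B1)] For some $i$ and some $x\in K_i$, the nodes $u$ and $v_i$ are within distance three in $H(\omega\setminus\{x\})$.
\item[(B2)] There is a node $u'\ne u$ such that $K_i\in\cK_{u'v_i}$ for $i=1,2,3$.
\end{description}

\begin{lemma}\label{lem:median}
Every ordered triplet is the triplet of leaves of at most one good tripod.
\end{lemma}

\begin{proof}
Consider good tripods $(u,K_1,K_2,K_3)$ and $(u',K_1',K_2',K_3')$ with the same leaves. Suppose that $x\in K_1\setminus K_1'$. Since $K_2'$ and $K_3'$ are disjoint, $x\notin K_j'$ for some $j\in\{2,3\}$. Also $x\notin K_j$. The sets $K_j,K_j',K_1'$ now show that consecutive nodes of the sequence $u,v_j,u',v_1$ are equal or adjacent in $H(\omega\setminus\{x\})$. This is (B1), a contradiction. By symmetry, $K_i=K_i'$ for all $i$. Then $u=u'$, because (B2) fails. \qed
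\end{proof}

\begin{lemma}\label{lem:bad}
The expected number of bad tripods is at most $c\,\eta^{1/26}n+c\,n^{-1}$.
\end{lemma}

\begin{proof}
In (B2), neither $u$ nor $u'$ can be a leaf, because $K_i=\emptyset$ would force $u=v_i=u'$. By \eqref{eq:mecke} and \eqref{eq:shared}, the expected number of tripods satisfying (B2) is at most
\[
 \sum_{(u,u')}\Big(\sum_{v\ne u,u'}\|\cK_{uv}\cap\cK_{u'v}\|\Big)^3\le cn^{-1}.
\]

For (B1) it suffices to treat $i=1$. Then $K_1$ is nonempty, so $v_1\ne u$. Write $K_1=J\cup\{x\}$ and define
\[
 g_e(J)=\Lambda\{x:\ J\cup\{x\}\in\cK_e\}.
\]
Apply \eqref{eq:mecke} to the disjoint sets $\{x\},J,K_2,K_3$ and integrate over $x$. The expected number of these tripods is at most
\begin{multline}\label{eq:B1}
 \sum_{(u,v_1)}\ \sum_{v_2,v_3\in[n]}\int g_{uv_1}(J)\,1(K_2\in\cK_{uv_2})\,1(K_3\in\cK_{uv_3})\\
 \times\pr\big(\dist_{H(\omega\cup J\cup K_2\cup K_3)}(u,v_1)\le3\big)\,dJ\,dK_2\,dK_3 .
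\end{multline}
Let $\omega^1,\omega^2,\omega^3$ be independent copies of $\omega$ with union $\bar\omega$. Let $B_u$ be the ball of radius three around $u$ in $H(\bar\omega)$. Put $Y_{uu}=0$, and define
\begin{gather*}
 Y_{uv}=\sum_{J\subset\omega^1}g_{uv}(J)\quad(v\ne u),\qquad Z_u(K)=\sum_{v\in[n]}N_{uv}(K),\\
 Q_u=\sum_{v\in B_u}Y_{uv},\qquad V_u=Q_u\,Z_u(\omega^2)\,Z_u(\omega^3).
\end{gather*}
Applying \eqref{eq:mecke} to each copy shows that $\sum_u\E V_u$ equals \eqref{eq:B1} with $\omega$ replaced by $\bar\omega$. This replacement can only increase \eqref{eq:B1}. Writing $\Eb=n^{-1}\sum_u\E$, it therefore suffices to prove that $\Eb V_u\le c\eta^{1/26}$. We do this by showing that one moment of $V_u$ of order above one is bounded, and one of order below one is small.

\emph{A bounded moment.} Let $D_u$ be one plus the degree of $u$ in $H(\bar\omega)$. By \eqref{eq:H}, $\E D_u^2\le c$ and $\E\sum_vN_{uv}(\bar\omega)^2\le c$ for every $u$. Since $Z_u(\bar\omega)^2\le D_u\sum_vN_{uv}(\bar\omega)^2$, H\"older's inequality gives
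\[
 \E Z_u(\bar\omega)^{4/3}\le(\E D_u^2)^{1/3}\Big(\E\sum_vN_{uv}(\bar\omega)^2\Big)^{2/3}\le c .
\]
For $v\ne u$, the variable $Y_{uv}$ is the conditional expectation, given $\omega^1$, of the number of cores of $uv$ in $\omega^1\cup\omega^2$ with exactly one point in $\omega^2$. Hence $\sum_vY_{uv}\le\E[Z_u(\bar\omega)\mid\omega^1]$, and $\E(\sum_vY_{uv})^{4/3}\le c$ by Jensen's inequality. The variables $\sum_vY_{uv}$, $Z_u(\omega^2)$, and $Z_u(\omega^3)$ are independent, and their product bounds $V_u$. Thus
\begin{equation}\label{eq:high}
 \Eb V_u^{4/3}\le c .
\end{equation}

\emph{A small moment.} For every finite $J'$,
\[
 \int g_e(J'\cup I)\,dI=\int|I|\,1(J'\cup I\in\cK_e)\,dI\le w\,m_e(J').
\]
If $g_e(J)>0$, then every $J'\subset J$ is a proper subset of a core. By \eqref{eq:second} and Lemma~\ref{lem:spread},
\begin{equation}\label{eq:Y}
 \E Y_{uv}^2\le c\eta\int g_{uv}(J)\,dJ\le c\eta/n .
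\end{equation}
Add a loop at every node of $H(\bar\omega)$, and let $P_v$ be the number of walks of length two starting from $v$. Then $\sum_vP_v=\sum_vD_v^2$, and $|B_u|$ is at most the sum of $P_v$ over the $D_u$ neighbors $v$ of $u$. By subadditivity of the square root and Cauchy--Schwarz,
\[
 \sum_u|B_u|^{1/2}\le\sum_vD_vP_v^{1/2}\le\sum_vD_v^2 .
\]
Hence $\Eb|B_u|^{1/2}\le c$. Now $Q_u^2\le|B_u|\sum_vY_{uv}^2$, so \eqref{eq:Y} gives
\[
 \Eb Q_u^{1/2}\le\big(\Eb|B_u|^{1/2}\big)^{1/2}\Big(\Eb\sum_vY_{uv}^2\Big)^{1/4}\le c\eta^{1/4}.
\]
Another application of Cauchy--Schwarz yields $\Eb V_u^{1/4}\le c\eta^{1/8}$.

Combining this with \eqref{eq:high} by H\"older's inequality, we conclude that
\[
 \Eb V_u\le\big(\Eb V_u^{1/4}\big)^{4/13}\big(\Eb V_u^{4/3}\big)^{9/13}\le c\eta^{1/26}.
\]
\qed
\end{proof}

We next choose the thresholds so that most links have a core and few tripods are bad.

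\begin{lemma}\label{lem:choice}
For each $\gamma\in(0,1)$ there is a finite list of pairs $(\varepsilon,\eta)$ satisfying \eqref{eq:thresholds}, depending only on $w,C,\gamma$, with the following property. For every large $n$, there is a pair in the list for which the expected number of bad tripods is at most $\gamma n$ and
\begin{equation}\label{eq:cover}
 \frac1n\sum_{(u,v)}\pr\big(uv\in G(\omega)\cap H(\omega)\big)\ge(1-\gamma)\lambda_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\lceil2^w/\gamma\rceil$ and $\varepsilon_0=1/2$. For $j=0,\dots,L-1$, choose $\varepsilon_{j+1}$ so small that $(\varepsilon,\eta)=(\varepsilon_j,\varepsilon_{j+1})$ satisfies \eqref{eq:thresholds}, and $c\eta^{1/26}\le\gamma/2$ in Lemma~\ref{lem:bad}. This is possible because $c$ does not depend on $\eta$. For large $n$, the bound on bad tripods holds for all $L$ pairs.

If $e\in G(\omega)$, there is a set $W\subset\omega$ with $|W|\le w$ and $h_e(W)=1$. At most $2^w$ of the disjoint open intervals $(\varepsilon_{j+1},\varepsilon_j)$ contain one of the numbers $h_e(J)$, $J\subset W$. For every other $j$, a minimal $K\subset W$ with $h_e(K)\ge\varepsilon_j$ is a core. Thus $e\in H(\omega)$ for at least $(1-\gamma)L$ values of $j$. Summing over $e$, taking expectations, and averaging over $j$ shows that \eqref{eq:cover} holds for some $j$. \qed
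\end{proof}

\subsection{Analysis of subgraph densities}\label{sec:densities}

By a graph on a probability space we mean a symmetric measurable relation. Its link density and triangle density are the probabilities that two, respectively three, independent points are pairwise adjacent. We use the following form of a theorem of Bollob\'as \cite{Bollobas}; see also \cite[Chapter 16]{Lovasz}. If a graph has link density $x_2$ and triangle density $x_3$, then for every real $\beta$,
\begin{equation}\label{eq:bollobas}
 x_3+\beta x_2\ \ge\ \inf_{k\ge1}\Big\{\Big(1-\frac1k\Big)\Big(1-\frac2k\Big)+\beta\Big(1-\frac1k\Big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:extremal}
Consider a graph on a probability space with link density $d$. Let $r$ be the probability that three independent points span at least two links. Then $r-\beta d\ge\inf_{k\ge1}\{k^{-2}-\beta k^{-1}\}$ for every real $\beta$.
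\end{lemma}

\begin{proof}
Let $p_j$ be the probability that three independent points span exactly $j$ links. From $\sum_jp_j=1$ and $\sum_jjp_j=3d$ we get $2r\ge p_2+2p_3=p_0-1+3d$. Hence
\[
 r-\beta d\ge\tfrac12(p_0-1+3d)-\beta d .
\]
The complementary graph has link density $1-d$ and triangle density $p_0$. By \eqref{eq:bollobas}, the right side is at least the infimum of its values at $d=1/k$ and $p_0=(1-1/k)(1-2/k)$. These values are $k^{-2}-\beta k^{-1}$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:lower}]
We have $\beta_0\le\phi_\theta(0)=0$, so the claim is trivial if $\beta_1<0$. Assume that $\beta_1\ge0$. Fix $\gamma\in(0,1)$ and choose the thresholds by Lemma~\ref{lem:choice}. They come from a finite list, so the constants $c$ are bounded uniformly in $n$.

Give an ordered triplet of distinct nodes the score $1+2\theta/3$ if it spans exactly two links of $G$, the score $1$ if it spans three, and the score $0$ otherwise. The expected total score is $n((3+2\theta)a_n+t_n)$. Give each tripod the score of its leaves, and let $\Sigma$ be the expected total score of all tripods. By Lemmas \ref{lem:median} and~\ref{lem:choice},
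\begin{equation}\label{eq:score}
 (3+2\theta)a_n+t_n\ \ge\ \Sigma/n-(1+2\theta/3)\gamma .
\end{equation}

To bound $\Sigma$, associate with each node $u$ and configuration $\omega$ the space
\[
 S_u=\{(v,K):\ v\ne u,\ K\in\cK_{uv},\ uv\in G(\omega\cup K)\},
\]
equipped with the product of counting measure and $dK$. Let $\ell_u$ be its total mass. By Lemma~\ref{lem:spread}, each value of $v$ carries mass at most $c/n$, so $\ell_u\le c$. By \eqref{eq:mecke} and \eqref{eq:cover},
\begin{equation}\label{eq:mass}
 \Eb\ell_u=\frac1n\sum_{(u,v)}\E\big[N_{uv}(\omega)\,1(uv\in G(\omega))\big]\ge(1-\gamma)\lambda_n .
\end{equation}
Declare $(v,K)$ and $(v',K')$ adjacent if $v\ne v'$ and $vv'\in G(\omega\cup K\cup K')$. Let $d_u$ and $r_u$ be the quantities of Lemma~\ref{lem:extremal} for this graph on $S_u$, with the measure normalized. Put $d_u=r_u=0$ if $\ell_u=0$.

By \eqref{eq:mecke}, $\Sigma$ is obtained by integrating, over all centers, leaves, and sets $K_i\in\cK_{uv_i}$, the expected score of the leaves in $G(\omega\cup K_1\cup K_2\cup K_3)$. Scores are nonnegative, so we may keep only the terms in which $(v_i,K_i)\in S_u$ whenever $v_i\ne u$. Pairs and triplets of points of $S_u$ with a repeated node have mass $O(n^{-1})$, so the requirement that the leaves be distinct costs $O(n^{-1})$ for each center.

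Suppose first that $u=v_1$, so that $K_1=\emptyset$. The links $uv_2$ and $uv_3$ are present, and $v_2v_3$ is present exactly when $(v_2,K_2)$ and $(v_3,K_3)$ are adjacent. The cases $u=v_1,v_2,v_3$ together contribute at least
\[
 3\,\E\big[\ell_u^2\big((1+2\theta/3)(1-d_u)+d_u\big)\big]-O(n^{-1}).
\]
Suppose next that $u$ is not a leaf. If the three points $(v_i,K_i)$ span at least two links in $S_u$, then by monotonicity the leaves span at least two links of $G(\omega\cup K_1\cup K_2\cup K_3)$, and their score is at least one. These terms contribute at least $\E[\ell_u^3r_u]-O(n^{-1})$.

Adding the contributions and using Lemma~\ref{lem:extremal} with $\beta=2\theta/\ell_u$, we find that
\begin{align*}
 \Sigma/n&\ \ge\ \Eb\big[(3+2\theta)\ell_u^2-2\theta\ell_u^2d_u+\ell_u^3r_u\big]-O(n^{-1})\\
 &\ \ge\ \Eb\,\phi_\theta(\ell_u)-O(n^{-1})\\
 &\ \ge\ \beta_0+\beta_1(1-\gamma)\lambda_n-O(n^{-1}),
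\end{align*}
where the last step uses \eqref{eq:mass}. Substitute this into \eqref{eq:score}, let $n\to\infty$, and then let $\gamma\to0$. \qed
\end{proof}

\subsection{Analysis of the attainable region}

\begin{proof}[of Theorem~\ref{the:region}]
By Proposition~\ref{prop:port}, the closure of $\cA$ contains all finite convex combinations of the points $z_k(\ell)$, and hence contains $\cR$.

Conversely, $\cR$ is the intersection of the closed half-spaces which contain it. Consider an inequality
\begin{equation}\label{eq:halfspace}
 \beta_2a+\beta_3t\ge\beta_0+\beta_1\lambda
\end{equation}
which holds on $\cR$. We must show that it holds on $\cA$. Evaluating it at $z_1(\ell)$ as $\ell\to\infty$ gives $\beta_3\ge0$. The set $\cR$ contains $(\ell,\ell^2,0)=\lim_kz_k(\ell)$ for all $\ell\ge0$, and therefore $\beta_2\ge0$.

If $\beta_2\le3\beta_3$, then Proposition~\ref{prop:general} shows that every $(\lambda,a,t)\in\cA$ satisfies
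\[
 \beta_2a+\beta_3t\ge\tfrac13\beta_2(3a+t)\ge\beta_2\lambda^2\ge\beta_0+\beta_1\lambda,
\]
where the last step is \eqref{eq:halfspace} at $(\lambda,\lambda^2,0)$. If $\beta_2>3\beta_3>0$, divide by $\beta_3$ and apply Proposition~\ref{prop:lower}. If $\beta_2>\beta_3=0$, replace $\beta_3$ by a small positive number. The new inequality still holds on $\cR$, where $t\ge0$, so it holds on $\cA$ by the previous case. Now let this number tend to zero. \qed
\end{proof}

\subsection{Analysis of model transitivity}

\begin{proof}[of Theorem~\ref{the:transitivity}]
Fix $(\lambda,a,t)\in\cR$ with $\lambda>0$, and put $\Delta=\lambda^2-a$. Then $t=\sigma^2-\lambda+\Delta$. We will show that $\sigma^2\ge\lambda$ and
\begin{equation}\label{eq:Delta}
 \Delta\le\sqrt\lambda\,(\sigma-\sqrt\lambda).
\end{equation}
This is equivalent to \eqref{eq:main}, because
\begin{equation}\label{eq:gain}
 \tau-\tau_0=\frac{\Delta}{\sigma^2-\lambda+\lambda^2}.
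\end{equation}

If $\Delta\le0$, then $\sigma^2-\lambda=t-\Delta\ge0$ and \eqref{eq:Delta} holds. If $\Delta>0$, put $\theta=\Delta/\lambda$ and consider the affine function
\[
 F(\lambda',a',t')=(3+2\theta)(a'-2\lambda\lambda'+\lambda^2)+t'+\theta^2\lambda' .
\]
A direct computation gives
\begin{equation}\label{eq:squares}
 F(z_k(\ell))=(3+2\theta)(\ell-\lambda)^2+\ell\,(\ell/k-\theta)^2\ge0 .
\end{equation}
Hence $F\ge0$ on $\cR$. At the chosen point,
\[
 F(\lambda,a,t)=t-3\Delta-\Delta^2/\lambda=\sigma^2-(\lambda+\Delta)^2/\lambda ,
\]
which proves both claims.

Suppose that $\sigma^2>\lambda$ and that equality holds in \eqref{eq:Delta}. Then $\Delta>0$, $\sigma=\sqrt\lambda(1+\theta)$, and $F(\lambda,a,t)=0$. The infimum of \eqref{eq:squares} must therefore be zero, so there are sequences with $\ell_j\to\lambda$ and $\ell_j/k_j\to\theta>0$. The integers $k_j$ are eventually constant, and $\theta=\lambda/k$ for some $k$. Conversely, $z_k(\lambda)$ has $\Delta=\lambda^2/k$ and $\sigma^2=\lambda(1+\lambda/k)^2$, so it attains equality. It is approached by port models with a single type. \qed
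\end{proof}

\begin{proof}[of Corollary~\ref{cor:gain}]
Put $x=\sqrt{\sigma^2-\lambda}$, so that $\sigma-\sqrt\lambda\le x$. By \eqref{eq:Delta} and \eqref{eq:gain},
\[
 \tau-\tau_0\le\frac{\sqrt\lambda\,x}{x^2+\lambda^2}\le\frac1{2\sqrt\lambda}.
\]
At $z_k(\lambda)$, formula \eqref{eq:gain} gives $\tau-\tau_0=1/(k+2+\lambda/k)>0$. With $k=\lceil\sqrt\lambda\,\rceil$ this is at least $1/(2\sqrt\lambda+3)$. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN}
Aizenman, M., Newman, C.M.:
Tree graph inequalities and critical behavior in percolation models.
J. Stat. Phys. \textbf{36} (1984) 107--143

\bibitem{BL}
Bloznelis, M., Leskel\"a, L.:
Clustering and percolation on superpositions of Bernoulli random graphs.
Random Struct. Algorithms \textbf{63} (2023). arXiv:1912.13404

\bibitem{Bollobas}
Bollob\'as, B.:
Relations between sets of complete subgraphs.
In: Proceedings of the Fifth British Combinatorial Conference (1976) 79--84

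\bibitem{BJR}
Bollob\'as, B., Janson, S., Riordan, O.:
Sparse random graphs with clustering.
Random Struct. Algorithms \textbf{38} (2011) 269--323

\bibitem{BLS}
Brugman, J., van Leeuwaarden, J.S.H., Stegehuis, C.:
Sharpest possible clustering bounds using robust random graph analysis.
arXiv:2208.13532 (2022)

\bibitem{CBT}
Cirigliano, L., Baxter, G.J., Tim\'ar, G.:
Strongly clustered random graphs via triadic closure: Degree correlations and clustering spectrum.
arXiv:2603.04669 (2026)

\bibitem{Friedgut}
Friedgut, E.:
Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain.
J. Amer. Math. Soc. \textbf{12} (1999) 1017--1054

\bibitem{Gladkov}
Gladkov, N.:
A strong FKG inequality for multiple events.
Bull. London Math. Soc. \textbf{56} (2024). arXiv:2305.02653

\bibitem{Harris}
Harris, T.E.:
A lower bound for the critical probability in a certain percolation process.
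Proc. Cambridge Philos. Soc. \textbf{56} (1960) 13--20

\bibitem{Kahn}
Kahn, J.:
A note on positive association.
arXiv:2210.08653 (2022)

\bibitem{KLL}
Karjalainen, J., van Leeuwaarden, J.S.H., Leskel\"a, L.:
Parameter estimators of sparse random intersection graphs with thinned communities.
In: Algorithms and Models for the Web Graph. LNCS 10836, Springer (2018) 44--58. arXiv:1802.01171

\bibitem{LP}
Last, G., Penrose, M.:
Lectures on the Poisson Process.
Cambridge University Press (2017)

\bibitem{Lovasz}
Lov\'asz, L.:
Large Networks and Graph Limits.
American Mathematical Society (2012)

\end{thebibliography}

\end{document}
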